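# Resourceful Contextual Bandits without Large Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known regret bounds for contextual bandits with resource constraints need every budget to grow with the time horizon $T$. We show that no-regret learning is possible with any number of resources and budgets as small as one unit, provided that running out of a resource affects only the rounds that involve it. The benchmark is the best dynamic use of an arbitrary policy set. If each resource is involved in at most $\Delta$ rounds in expectation, outcomes and policies may depend on the remaining budgets. The minimax regret is then $Te^{-\Theta(\sqrt{\log T})}$ for large constant $\Delta$, and it becomes linear at $\Delta=\Theta(\log\log T)$. If outcomes and policies ignore the remaining budgets, no bound on $\Delta$ is needed, and the minimax regret is of order $T\log\log T/\log T$.

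## 1 Introduction

In a contextual bandit problem with resource constraints, an algorithm repeatedly sees a context, picks one of $K$ actions, collects a reward, and spends resources that are in limited supply. Badanidiyuru, Langford and Slivkins (2014), henceforth BLS, introduced the general version, *resourceful contextual bandits*, in which the algorithm competes with the best dynamic use of a policy set $\Pi$.

BLS motivate their model with an ad whose budget pays for one click. Such an ad should be saved for the right user, and while it lasts it raises the prices that other advertisers pay. Their guarantee does not cover this ad. Like its later refinements, it is vacuous unless the smallest budget exceeds $\sqrt{KT}$. This excludes a market of many small advertisers, or a store with a few copies of each of many products. It is not even clear that learning is possible there: a typical resource appears a few times and is then gone, and there is no second run.

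We prove that learning is possible, and we determine how fast.

**Our model.** In the *local model*, each context names at most $\rho$ resources, such as the ads eligible for a query. The round can consume only these, and only within their remaining budgets. The reward and consumption depend in an unknown, arbitrary way on the context, the action, and the remaining budgets of the named resources. Policies may read these budgets too. The algorithm sees only the outcome that occurs. The *degree* of a resource is the expected number of rounds that name it.

We keep the benchmark of BLS. It knows the environment, and before each round it selects a policy from $\Pi$ using the whole history. Its expected reward is $\mathrm{OPT}(\Pi)$, and regret is measured against this value. We write $N=|\Pi|$ and $\tau=T/\ln N$.

**Discussion of the model.** BLS end the run as soon as any budget is violated. With $T$ unit budgets used at random, this happens after about $\sqrt T$ rounds, so we let the run continue. The local model includes second-price auctions among the ads that still have budget, pricing with substitution after stock-outs, and online matching with unknown success probabilities. A policy can be any local allocation rule, such as "show the best-scoring ad that has budget left." Note that $K$ counts the choices in one round. The total number of ads is unrestricted.

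**Our contributions: main algorithm.** Our algorithm is called Rehearsal.

**Theorem 1.** *In the local model with degrees at most $\Delta$, for any number of resources and any budgets, Rehearsal has regret*
$$O\big(Ke^{3\rho\Delta}\,T\big)\cdot\exp\Big(-\tfrac1{12}\,e^{-\rho\Delta}\sqrt{\ln\tau}\Big).$$

For fixed $K,\rho,\Delta$, the regret is $o(T)$ whenever $\ln N=o(T)$. This is the same condition as without resource constraints. The algorithm does not need the context distribution.

**Our contributions: lower bound.** Both the factor $\sqrt{\ln T}$ and the exponential dependence on $\Delta$ are necessary.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $\Delta\ge250$ and $T\ge C$, every algorithm has regret at least*
$$cT\exp\big(-Ce^{-c\Delta}\sqrt{\ln T}\big)$$
*on some instance of the local model with $K=N=2$, $\rho=3$, unit budgets, and degrees at most $\Delta$. This holds even if the algorithm knows the context distribution and may skip rounds.*

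So regret is sublinear when $\Delta$ is a small multiple of $\ln\ln T$, and linear when it is a large multiple.

**Our contributions: arbitrary degrees.** The obstruction in Theorem 2 disappears for the outcomes and policies considered by BLS, which ignore the remaining budgets. We call this the *oblivious model*.

Here an outcome consists of a reward $r\in[0,1]$ and integer charges $c_i\in\{0,\dots,G\}$, at most $\rho$ of them nonzero. We require $r\le c_i/G$ whenever $c_i>0$. This is automatic for $G=1$, and it holds when the reward is the money charged. Every outcome of the chosen action is observed and added to the running totals. Its reward is *paid* if and only if none of the resources it charges is then over budget. For example, a click on an exhausted ad is seen but not billed.

**Theorem 3.** *In the oblivious model with $G\le\tau^{1/100}$, for any number of resources, any budgets and any degrees, some algorithm has regret*
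$$O\Big(\rho^2\,KT\,\frac{\ln\ln\tau}{\ln\tau}\Big).$$
*If $\tau$ is large and $2\le K\le\min(N,\sqrt{\ln\tau})$, every algorithm has regret $\Omega(KT\ln\ln\tau/\ln\tau)$ on some instance with $\rho=G=1$, unit budgets, and at most $N$ policies.*

Our results are information-theoretic, since the algorithms search over sequences of policies. They do not replace the $\sqrt T$ bounds that hold when all budgets are large.

**Discussion: main challenges.** First, the usual linear relaxation is the wrong target. Suppose one action pays $1$ and needs a uniformly random one of $T$ unit resources, while another pays $0.9$ and needs nothing. The relaxation always picks the first action, which earns only about $(1-1/e)T$.

Second, decisions are irreversible and their order matters, so the algorithm must find a good plan within $o(T)$ rounds.

Third, by that time most resources have not appeared at all, and almost none have been contested. We use the rare early collisions between rounds to predict a full run, in which collisions are common.

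**Organization of the paper.** Sections 2 and 3 contain related work and preliminaries. Sections 4–6 define and analyze the algorithm. Section 7 proves Theorem 2, and Section 8 proves Theorem 3. Section 9 lists open questions.

## 2 Related work

Bandits with knapsacks were defined by Badanidiyuru, Kleinberg and Slivkins (2013). For the contextual version, Agrawal, Devanur and Li (2016) gave an oracle-efficient algorithm with regret $\tilde O((1+\mathrm{OPT}/B)\sqrt{KT\ln N})$, where $B$ is the smallest budget. Regression-based methods (Slivkins, Sankararaman and Foster, 2023; Chzhen et al., 2023) also need growing budgets. Sarkar and Sinha (2026) allow any budget, but bound its violation instead of enforcing it. For small inventories, the known general guarantees are competitive ratios, with or without learning (Karp, Vazirani and Vazirani, 1990; Cheung et al., 2022). These use a stronger benchmark and lose a constant factor.

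The closest regret bound we know is for the discovery problem of Bubeck, Ernst and Garivier (2013). It is a special case of the oblivious model, with unit budgets, no contexts, and rewards that depend only on the resource. Their analysis assumes that different actions reach disjoint sets of rewarding resources, so actions never compete for them.

Extrapolation from a small sample goes back to Good and Toulmin (1956), whose alternating weights we use in Section 4. The number of unseen species can be predicted a logarithmic factor beyond the sample, and no further (Orlitsky, Suresh and Wu, 2016; Valiant and Valiant, 2016). Raghunathan, Valiant and Zou (2017) treat several populations, and Hao and Orlitsky (2020) treat other additive properties. Polyanskiy and Wu (2019) found the sharp exponent by complex analysis. Lemmas 10 and 11 adapt their method. These works estimate statistics of a sample, whereas we control a process whose reward depends on the order of events.

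Backward dependency sets are a standard tool for particle systems and local algorithms (Graham and Méléard, 1997; Nguyen and Onak, 2008). Monemizadeh et al. (2017) recover neighborhood statistics of a bounded-degree graph from a random-order stream. Lemma 6 is in the spirit of mean-field control (Gast, Gaujal and Le Boudec, 2012), but needs no symmetry among resources. Section 8 uses the replay method of Li et al. (2011).

## 3 Problem formulation and preliminaries

We assume $K,N\ge2$, $\rho,\Delta\ge1$ and $\tau\ge16$. Unspecified constants are absolute.

In the local model, the state $z$ is the vector of remaining budgets. Each context $x$ has a known *footprint* $R(x)$ of at most $\rho$ resources, and $\Pr[i\in R(x)]\le\Delta/T$ for every resource $i$. Each round draws an independent pair $(x,\omega)$ from a fixed distribution, where $\omega$ is hidden. The algorithm sees $x$ and picks an action $a$. It then observes $(r,c)$, a fixed unknown function of $(x,z_{R(x)},a,\omega)$. Here $r\in[0,1]$, the vector $c$ is supported on $R(x)$, and $0\le c\le z$. The state becomes $z-c$. A policy maps $(x,z_{R(x)})$ to an action. We put
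$$A=e^{\rho\Delta}.$$

**Poisson time.** A *phase of rate $n$* is a sequence of rounds labeled by the points of a Poisson process of rate $n$ on $[0,1]$. An algorithm can generate these times itself. We identify a round with its time.

In a phase of rate $T$, the benchmark can earn at least $\mathrm{OPT}(\Pi)-\sqrt T$. Our algorithms run exploratory phases of total rate $n'$ and then one phase of rate $T$. Stopping them after $T$ rounds loses at most $n'+\sqrt T$ in expectation. We therefore analyze complete phases.

For a Poisson process $\xi$ with finite intensity $\Lambda$, we use two identities (Last and Penrose, 2017). The first is $\mathbb E\prod_{p\in\xi}y(p)=\exp(-\int(1-y)\,d\Lambda)$ for bounded $y$. The second is the Mecke formula,
$$\mathbb E\sum_{p_1,\dots,p_j\in\xi\text{ distinct}}f\big(p_1,\dots,p_j,\ \xi\setminus\{p_1,\dots,p_j\}\big)=\int\mathbb E f(p_1,\dots,p_j,\xi)\,d\Lambda^j .$$
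A function of $\xi$ is *$L$-Lipschitz* if inserting one point changes it by at most $L$.

**Lemma 4** (Wu, 2000). *If $F$ is an $L$-Lipschitz function of a Poisson process with at most $T$ expected points, then*
$$\Pr[|F-\mathbb EF|>u]\le2\exp\Big(-\frac u{2L}\ln\big(1+\frac u{LT}\big)\Big).$$

By a union bound, any $S\ge2$ such variables with $\ln S\le T$ satisfy $\mathbb E\max|F-\mathbb EF|=O(L\sqrt{T\ln S})$. They need not be independent or use the same process.

**Cones.** The *cone* $C_t$ of round $t$ is the smallest set of rounds that contains $t$ and, with each member, contains every earlier round of the phase whose footprint meets that member's footprint. Fix the policy or action of each round. Then deleting rounds outside $C_t$ changes nothing that happens in the rounds of $C_t$.

**Lemma 5.** *Insert a round $t$ with any context into a phase of rate $T$.*

*(a) $\Pr[|C_t|>J]\le e^{-J/A}$ for every integer $J\ge1$.*

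*(b) The expected number of rounds whose cone contains $t$ is at most $A$.*

*(c) The expected number of pairs in $C_t$ less than $1/m$ apart in time is at most $2A^3/m$.*

*Proof.* Reveal the phase backward from $t$. While the cone has $k$ members, new ones join at rate at most $k\rho\Delta$. So $|C_t|$ is dominated by a Yule process of rate $\rho\Delta$ at time $1$, which is geometric with mean $A$. This gives (a) and $\mathbb E|C_t|^2\le2A^2$. The same argument forward in time gives (b).

A member joining at time $u$ forms a close pair with each member in $(u,u+1/m)$. So the expected number of close pairs is at most
$$\mathbb E\int\rho\Delta\,|C_t|\cdot|C_t\cap(u,u+1/m)|\,du\le\rho\Delta\,\mathbb E|C_t|^2/m.$$
Since $\rho\Delta\le A$, this gives (c). ∎

### 3.1 Schedules and the benchmark

Divide $[0,1]$ into $m=\lceil\tau^{1/4}\rceil$ equal blocks. A *schedule* $\sigma\in\Pi^m$ fixes one policy for each block. Let $V(\sigma)$ be its expected reward in a phase of rate $T$ that starts with full budgets. Schedules take the place of the linear relaxation.

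**Lemma 6.** $\mathrm{OPT}(\Pi)\le\max_\sigma V(\sigma)+O(A^3T\tau^{-1/4})$.

*Proof.* Let $V_b(z,\sigma)$ be the expected reward of $\sigma$ in blocks $b,\dots,m$ from state $z$. Put $U_b(z)=\max_\sigma V_b(z,\sigma)$ and $U_{m+1}=0$. Fix $b$ and condition on the history before block $b$. Consider any strategy that selects a policy before each round of the block, and let it move the state from $z$ to $z'$.

For a set $S$ of rounds in block $b$, consider executing only the rounds in $S$, each with the policy that the strategy actually selected for it, and following $\sigma$ afterward. Let $Y_\sigma(S)$ be the resulting reward in blocks $b,\dots,m$, averaged over the later blocks. Thus $Y_\sigma(\mathrm{all})$ is the strategy's reward in block $b$ plus $V_{b+1}(z',\sigma)$. Put $g_\sigma(u)=Y_\sigma(\{u\})-Y_\sigma(\emptyset)$.

Let $D_t$ be the number of members of $C_t$ in block $b$. The reward of round $t$ depends on $S$ only through $S\cap C_t$, so it is an affine function of the indicator vector of $S$ when $D_t\le1$. Hence
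$$\mathbb E\max_\sigma\Big|Y_\sigma(\mathrm{all})-Y_\sigma(\emptyset)-\sum_ug_\sigma(u)\Big|\le e_b:=\mathbb E\sum_t(1+D_t)\mathbf 1\{D_t\ge2\}.\tag{1}$$
The number $e_b$ depends on neither the history nor the strategy.

Given $z$, the term $g_\sigma(u)$ is a function of the policy $\pi_u$ and of $(x_u,\omega_u)$. It is bounded by $A$ in absolute value, by Lemma 5(b). Let $\bar g_\sigma(\pi)$ be its mean when $\pi_u=\pi$. Given the times, the variables $g_\sigma(u)-\bar g_\sigma(\pi_u)$ are martingale differences. The number of rounds in the block has mean and variance $T/m$. So Azuma's inequality, a union bound over $\sigma$, and (1) give
$$\mathbb E\max_\sigma Y_\sigma(\mathrm{all})\le\max_{\sigma,\pi}\Big(Y_\sigma(\emptyset)+\tfrac Tm\,\bar g_\sigma(\pi)\Big)+e_b+O\big(A\sqrt{T\ln N}\big).$$
Applying (1) to the strategy that always selects $\pi$ shows that the maximum on the right is at most $U_b(z)+e_b$. Therefore
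$$\mathbb E\big[\text{reward in block }b+U_{b+1}(z')\big]\le U_b(z)+2e_b+O\big(AT/\sqrt\tau\big).$$
Sum this over $b$ for the benchmark. Since $1+D\le3\binom D2$ for $D\ge2$, Lemma 5(c) and the Mecke formula give $\sum_be_b\le6A^3T/m$. The total error is $O(A^3T/m+AmT/\sqrt\tau)$. ∎

## 4 The algorithm: Rehearsal

The algorithm plays a short random run and reweights its small cones, so that they represent the cones of a full run. The parameters are
$$y=\frac{\sqrt{\ln\tau}}{12A},\qquad q=e^y,\qquad n=T/q,\qquad J=\lceil Ay\rceil,\qquad H=5\rho\Delta J .$$

**Algorithm 1 (Rehearsal).**

1. Run a phase of rate $n$ with uniformly random actions. Call its record the *log*.
2. Run another phase of rate $n$ with arbitrary actions. Keep only its times and contexts.
3. Compute the estimate $\hat V(\sigma)$ in (2) for each schedule, and let $\hat\sigma$ maximize it.
4. Follow $\hat\sigma$ for a phase of rate $T$.

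**Some details.** The *shadow* of a set $C$ of rounds is the set of pairs $(u,x)$ such that $R(x)$ meets the footprint of a member of $C$ later than $u$. An additional round in the shadow of a cone would join that cone.

For a round $t$ of the log, let $H_t$ count the points of the second phase that lie in the shadow of $C_t$. Say that $C_t$ *agrees with* $\sigma$ if each of its rounds took the action that $\sigma$ prescribes for the recorded time, context and remaining budgets. Define
$$\hat V(\sigma)=\sum_{t:\ |C_t|\le J,\ H_t\le H}r_t\;(qK)^{|C_t|}\;(2-q)^{H_t}\;\mathbf 1\{C_t\text{ agrees with }\sigma\}.\tag{2}$$
The power of $K$ corrects for the random actions. The power of $q$ corrects for the rarity of the cone in a short run. The signed factor estimates the probability that the extra rounds of a full run would leave the cone alone.

## 5 Correctness of the algorithm

We show that $\hat V(\sigma)$ has small bias and that no single round changes it much.

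**Lemma 7.** *For every $\sigma$, $\ |\mathbb E\hat V(\sigma)-V(\sigma)|\le2Te^{-J/A}$.*

*Proof.* Call a finite set $C$ of rounds *connected* if, taken alone, it is the cone of its last round. Let $v(C)$ be the measure of its shadow under the product of Lebesgue measure and the context distribution. Then $Tv(C)\le\rho\Delta|C|$. Let $r^\sigma(C)$ be the last reward when $\sigma$ is run on $C$ alone, from full budgets.

A subset $C$ of a phase is the cone of its last round exactly when it is connected and no other round lies in its shadow. Write $\int_j$ for integration over times $t_1<\dots<t_j$ and independent pairs $(x,\omega)$, restricted to connected sets. By the Mecke formula,
$$V(\sigma)=\sum_{j\ge1}T^j\int_jr^\sigma(C)\,e^{-Tv(C)}.\tag{3}$$
The terms with $j>J$ sum to at most $Te^{-J/A}$, by Lemma 5(a).

Apply the same formula to the log, which also starts with full budgets. Given the pairs $(x,\omega)$ in a cone of size $j$, exactly one of the $K^j$ action sequences agrees with $\sigma$, and it yields the reward $r^\sigma(C)$. Since $nq=T$,
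$$\mathbb E\hat V(\sigma)=\sum_{j\le J}T^j\int_jr^\sigma(C)\,e^{-nv(C)}\;\mathbb E\big[(2-q)^X\mathbf 1\{X\le H\}\big],\qquad X\sim\mathrm{Poisson}(nv(C)).$$
Without the indicator, $e^{-nv}\,\mathbb E(2-q)^X=e^{-Tv}$, which matches (3). Since $|2-q|\le q$, the indicator changes this factor by at most
$$\sum_{k>H}\frac{(Tv)^k}{k!}\le e^{eTv-H}\le e^{-Tv}\,e^{4\rho\Delta J-H}\le e^{-Tv}e^{-J}.$$
By (3), the total change is at most $e^{-J}V(\sigma)\le Te^{-J}$. ∎

**Lemma 8.** *View $\hat V(\sigma)$ as a function of the two exploratory phases, with each round marked by $(x,\omega,a)$. It is $L$-Lipschitz for $L=2(\rho+1)^J(qK)^Jq^H$.*

*Proof.* Each term of (2) has absolute value at most $(qK)^Jq^H$. Insert a round with context $x$ into either phase. This may create one new term. An existing round's term can change only if its old cone has at most $J$ members and names a resource in $R(x)$, because insertion never shrinks a cone.

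Fix a resource $i$. A cone $C_t$ that names $i$ contains the first round of the log that names $i$. From any member $u\ne t$, we can step to the *next* round naming some resource in $R(x_u)$ and stay in $C_t$: choose a resource that $u$ shares with a later member. If $|C_t|\le J$, we reach $t$ in at most $J-1$ steps, each with at most $\rho$ possibilities. So there are at most $(\rho+1)^{J-1}$ such rounds $t$.

In all, at most $1+\rho(\rho+1)^{J-1}\le(\rho+1)^J$ terms change. ∎

## 6 Regret analysis: proof of Theorem 1

We must show that the regret is $O(KA^3T/q)$. This is trivial if $q<K(\rho+1)$, because $\rho+1\le A$. So assume $q\ge K(\rho+1)$. Then $y\ge1$, $J\le2Ay$ and $\tau^{-1/4}\le1/q$. The constant in Lemma 8 satisfies
$$L\le2q^{2J+H}\le2\exp(7\rho\Delta Jy)\le2\exp(14A^2y^2)\le2\tau^{1/10}.$$
By Lemmas 4 and 7,
$$\mathbb E\max_\sigma|\hat V(\sigma)-V(\sigma)|\le2T/q+O\big(\tau^{1/10}\sqrt{Tm\ln N}\big)=O(T/q).$$
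With Lemma 6, this gives $\mathbb EV(\hat\sigma)\ge\mathrm{OPT}(\Pi)-O(A^3T/q)$.

The last phase does not start with full budgets. This affects a round only if its cone names a resource that was named during exploration. By Lemma 5(b), each exploratory round accounts for at most $A$ such rounds in expectation, so the loss is at most $2nA$. Stopping after $T$ rounds loses at most $2n+\sqrt T$ more. Since $n=T/q$, the theorem follows. ∎

## 7 Lower bound: proof of Theorem 2

We build a cascade of stock-outs that almost never finishes early, but has a fair chance of finishing late. Only a finished cascade reveals which of two products should have been kept.

Put $\lambda=\Delta/5\ge50$. We may assume $\lambda\le100\ln\ln T$: at that value we will obtain linear regret, and the same instance serves for larger $\Delta$. Let $h=\lfloor\lambda/20\rfloor$. Let $I$ be the least power of two that is at least $\max(1,\sqrt{2^{-h}\ln T})$. Put $J=2^hI$ and $k=\log_2J$. Note that $J$ is polylogarithmic in $T$. Let $M$ be a power of two in $[T/(8\lambda),T/(4\lambda)]$.

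**The instance.** Every resource has one unit. There are *nodes* on levels $0,\dots,k$, where level $\ell$ is $\mathbb Z_{M_\ell}$ with $M_\ell=2^{\ell-k}M$. Node $v$ on level $\ell\ge1$ has children $2v$ and $2v+1$ on level $\ell-1$. Each node below the top has four parents. Since $4^k\le M$, the descendants of a top node form a binary tree with $J$ leaves. There are also $T$ *pairs* of resources $(j,1),(j,2)$, and a hidden uniform $b\in\{1,2\}$.

The contexts are as follows. Any remaining probability goes to an idle context.

- A *visit* to node $v$ has probability $\lambda/T$, and names $v$ and its children. If $v$ is in stock and all its children are sold out, either action consumes $v$. The reward is $0$.
- A *sale* for pair $j$ has probability $1/(4T)$, and names the pair. If both units are in stock, action $a$ consumes $(j,a)$ and pays $1$.
- A *premium* for pair $j$ and top node $v$ has probability $1/(4TM)$, and names the pair and $v$. If $v$ and $(j,3-b)$ are sold out and $(j,b)$ is in stock, either action consumes $(j,b)$ and pays $1$.

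In all other cases nothing happens. All degrees are at most $5\lambda=\Delta$. The policies are the two constant actions.

Compare the algorithm with the policy that always plays $3-b$. Below, sell-out times of nodes refer to this policy. They depend only on the contexts, and skipping rounds can only delay them. Hence on every pair and every context sequence, this policy earns at least as much as the algorithm.

**A cascade can finish late.** We claim that the rounds in $(T/4,3T/4]$ alone sell out a given top node with probability at least $8^{-I}/2$.

Take $\lceil2T/5\rceil$ of these rounds, and replace the visits to the node's tree by independent Poisson processes of rate $\lambda$, with each round lasting time $1/T$. This costs $O(J^2\lambda^2/T)$ in total variation, which is $o(8^{-I})$.

A node sells out at its first visit after its children do. By induction, this is the first time by which every path from a leaf to the node has been visited in order. For a node on level $h$, each of the $2^h$ paths takes a sum of $h+1$ independent exponential times of rate $\lambda$. By a Chernoff bound, some path takes longer than $1/5$ with probability at most $2^h\cdot2^{h+1}e^{-\lambda/10}\le1/2$. So all $I$ level-$h$ nodes of the tree sell out by time $1/5$ with probability at least $2^{-I}$.

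After time $1/5$, give the levels $h+i$, for $i=1,2,\dots$, consecutive windows of length $2^{-i}/5$. Each of the $2^{-i}I$ tree nodes on level $h+i$ is visited in its window with probability at least $2^{-i}$. All these visits occur with probability at least $\prod_i2^{-i2^{-i}I}\ge4^{-I}$. This proves the claim.

**A cascade rarely finishes early.** Fix $n\le T/4$, and let $E$ be the event that some top node is sold out by round $n$. This requires a visit to each of its $J$ leaves. Occupancy indicators are negatively associated (Dubhashi and Ranjan, 1998), so
$$\Pr[E]\le Mp^J,\qquad p=1-(1-\lambda/T)^n.$$
We will choose $n$ so that $p^J\le T^{-2}$, which gives $\Pr[E]\le1/T$.

**The regret.** Call a round $t\le n$ *pivotal* if it is the only sale for its pair in the whole run, and that pair gets a premium with a sold-out node after round $3T/4$.

Round $t$ is the only sale for some pair with probability at least $3/16$. Conditioning on this, for a given pair, only raises the probability of every other context in the other rounds. The pair then gets a late premium with constant probability, independently of the middle rounds. By the claim, $t$ is pivotal with probability $\Omega(8^{-I})$.

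An algorithm that does not play $3-b$ in a pivotal round loses at least $1$ on that pair. Being pivotal and the event $E$ depend only on the contexts. Given any context sequence outside $E$, the first $n$ actions are independent of $b$. So the expected regret is at least
$$\tfrac n2\big(\Omega(8^{-I})-\Pr[E]\big)=\Omega(n8^{-I}).$$

It remains to choose $n$. Note that $h\ge0.03\lambda$, so $2^{h/2}\ge e^{0.0103\lambda}$.

*Case 1: $2^{h/2}\ge2\ln T$.* This includes $\lambda=100\ln\ln T$. Here $I=1$ and $J=2^h$. Take $n=\lfloor T/200\rfloor$. Then $1-p\ge e^{-\lambda/100}\ge2^{-h/2}$, so $p^J\le\exp(-2^{h/2})\le T^{-2}$. The regret is $\Omega(T)$.

*Case 2: $2^{h/2}<2\ln T$.* Take $n=\lfloor T^{1-2/J}/\lambda\rfloor$, so that $p\le T^{-2/J}$. Since $J\ge\sqrt{2^h\ln T}$, the regret is at least
$$\Omega(T/\lambda)\cdot\exp\big(-O(2^{-h/2}\sqrt{\ln T})\big).$$
In this case $\ln\lambda=O(2^{h/8})=O(2^{-h/8}\sqrt{\ln T})$, so the factor $1/\lambda$ can be absorbed. As $h=\Theta(\Delta)$, the theorem follows. ∎

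## 8 Arbitrary degrees: proof of Theorem 3

Cones may now contain the whole run. We instead use the fact that payment depends only on sums of charges. We may assume that budgets are integers. For the upper bound, set
$$\beta=(\rho+1)\ln\ln\tau,\qquad s=16\beta/\ln\tau,\qquad Q=G\lceil\ln\tau\rceil .$$
We may assume that $\tau$ is large and $Ks\le1/2$, since otherwise the bound is trivial. Then $K$, $\rho G$ and $G/s$ are at most $Q$, and $Q^{23}\le\tau^{1/4}$.

**Preliminaries.** Mark each round by $o=(x,a,r,c)$. Let $\nu$ be the law of the mark under a uniformly random action. Under policy $\pi$, the mark has density $f_\pi(o)=K\,\mathbf 1\{\pi(x)=a\}$ with respect to $\nu$.

Let $W(\xi)$ be the total paid reward of a set $\xi$ of marked rounds. Suppose we insert a round that charges resource $i$. Another round can lose its payment on account of $i$ only if its running total was in $(B_i-G,B_i]$. Such rounds charge at most $2G$ to $i$ in total, so their rewards sum to at most $2$. Thus
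$$\text{one insertion changes the payment of rounds with total reward at most }1+2\rho.\tag{4}$$

### 8.1 Mixed schedules

Use $m=Q^8$ equal blocks. A *mixed schedule* $\sigma$ gives each block a list of $m$ policies, from which each round draws uniformly. Let $\mathcal S$ be the set of mixed schedules, so that $\ln|\mathcal S|=Q^{16}T/\tau$. Define $V(\sigma)$ as before.

**Lemma 9.** $\mathrm{OPT}(\Pi)\le\max_{\sigma\in\mathcal S}V(\sigma)+O(T/Q)$.

*Proof.* Let $\xi$ be the benchmark's marked rounds in a phase of rate $T$. Let $\bar W$ be the mean of $W$ after the times are redrawn uniformly within their blocks. By (4), $\bar W$ is $(1+2\rho)$-Lipschitz.

First we compare $W$ and $\bar W$. Reordering can affect a round only if it charges a resource that first goes over budget in its block, and another round of that block charges this resource too. Let $D_{ib}$ count the rounds of block $b$ in which some action would charge $i$. It is Poisson with mean $\delta_i/m$, where $\sum_i\delta_i\le\rho KT$. Hence
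$$\mathbb E|W(\xi)-\bar W(\xi)|\le\sum_i\mathbb E\max_bD_{ib}\mathbf 1\{D_{ib}\ge2\}\le\sum_i\Big(2\sum_b\mathbb E\,D_{ib}(D_{ib}-1)\Big)^{1/2}\le\frac{2\rho KT}{\sqrt m}.$$

Next we couple $\xi$ to every schedule. From here on a point is a pair $(b,o)$, and integrals use counting measure times $\nu$. Let $F_t(b,o)$ be the integral of $Tf_{\pi_u}(o)$ over the times $u\le t$ in block $b$, where $\pi_u$ is the policy that the benchmark would use at time $u$. Let $F^\sigma(b,o)$ be $T/m$ times the average of $f_\pi(o)$ over the list of $\sigma$ for block $b$.

Keep a point $(b,o)$ of $\xi$ that arrives at time $t$ if $F_t(b,o)\le F^\sigma(b,o)$. At the end, add fresh Poisson points with intensity $(F^\sigma-F_1)_+$. Call the result $\xi^\sigma$. The kept points have compensator $\min(F_t,F^\sigma)$, so for every $\phi\ge0$,
$$\exp\Big(-\sum_{\text{kept by time }t}\phi+\int(1-e^{-\phi})\min(F_t,F^\sigma)\Big)$$
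is a bounded martingale. It follows that $\mathbb E\exp(-\sum_{\xi^\sigma}\phi)=\exp(-\int(1-e^{-\phi})F^\sigma)$. So $\xi^\sigma$ is Poisson with intensity $F^\sigma$, and $\mathbb E\bar W(\xi^\sigma)=V(\sigma)$.

Let $Z^\sigma$ count the discarded and added points. Its compensator is $\|F_1-F^\sigma\|_1$, so $\mathbb E\exp(Z^\sigma-(e-1)\|F_1-F^\sigma\|_1)\le1$. Therefore
$$\mathbb E\max_\sigma\big(Z^\sigma-2\|F_1-F^\sigma\|_1\big)\le\ln|\mathcal S|.$$

For every realization, some $\sigma$ has $\|F_1-F^\sigma\|_1\le T\sqrt{K/m}$. To see this, draw each list independently from the benchmark's time-averaged policy distribution in that block, and bound the variance using $\int f_\pi^2\,d\nu=K$. For this $\sigma$, we use $\bar W(\xi)\le\bar W(\xi^\sigma)+(1+2\rho)Z^\sigma$. Lemma 4 then gives
$$\mathbb E\bar W(\xi)\le\max_\sigma V(\sigma)+O(\rho)\Big(T\sqrt{K/m}+\sqrt{T\ln|\mathcal S|}\Big).$$
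All error terms are $O(T/Q)$. ∎

### 8.2 Extrapolating a Poisson process

The next lemma holds on any space, with no dependence on the number or kind of marks.

**Lemma 10.** *Let $\xi$ be Poisson with intensity $s\Lambda$, where $\Lambda$ is finite and unknown. Let $y$ be a known complex function with $|y|\le1$. There is a statistic $X$, depending only on the points of $\xi$ where $y\ne1$, such that*
$$|X|\le e^{2\beta/s}\qquad\text{and}\qquad\Big|\mathbb EX-e^{-\int(1-y)\,d\Lambda}\Big|\le e^{-\beta}.$$

*Proof.* Put $w=1-y$, so that $\operatorname{Re}(1/w)\ge1/2$ wherever $w\ne0$. On the strip $1/2\le\operatorname{Re}\zeta\le1/s$, define $w_\zeta$ by
$$1/w_\zeta=1/w+(\zeta-1)/2,$$
with $w_\zeta=0$ where $w=0$. Then $\operatorname{Re}(1/w_\zeta)\ge\operatorname{Re}\zeta/2$, so $|w_\zeta|\le4$ and $\operatorname{Re}w_\zeta\ge0$. The function
$$\Phi(\zeta)=\exp\Big(2\beta(\zeta-1)-\int w_\zeta\,d\Lambda\Big)$$
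is bounded and continuous on the strip, and analytic inside it. So $\Phi(1)$, the quantity we want, is the average of $\Phi$ over the boundary under the harmonic measure $\eta$ seen from $1$.

On the left boundary, $|\Phi|\le e^{-\beta}$. On the right boundary, $\operatorname{Re}(1/w_\zeta)\ge1/(2s)$, which means $|1-w_\zeta/s|\le1$. Moreover, $\mathbb E\prod_{p\in\xi}(1-w_\zeta(p)/s)=\exp(-\int w_\zeta\,d\Lambda)$. So we can take
$$X=\int_{\operatorname{Re}\zeta=1/s}e^{2\beta(\zeta-1)}\prod_{p\in\xi}\big(1-w_\zeta(p)/s\big)\,d\eta(\zeta).\qquad∎$$

### 8.3 The algorithm and its regret

Run two phases of rate $KsT$ with uniformly random actions. Fix $\sigma\in\mathcal S$, and let $\Lambda$ be the intensity of its marked rounds in a phase of rate $T$. Keep each exploratory round with the probability that $\sigma$ would choose its action at its time and context. This yields two independent Poisson processes $\xi,\xi'$ with intensity $s\Lambda$.

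Let $S_i(t)$ be the total charge to resource $i$ before time $t$ in a full phase under $\sigma$, and let $\mu_i(t)$ be its mean. Let $S_i'(t)$ be the corresponding total in $\xi'$. Call $i$ *small* if $B_i\le Q^{10}$, and *large* otherwise.

**Small resources.** For a time $t$ and a charge vector $c$, let $p(t,c)$ be the probability that $S_i(t)+c_i\le B_i$ for every small $i$ charged by $c$.

For integers $S,k\ge0$, we have $\mathbf 1\{S\le k\}=\int_0^1e^{2\pi\mathrm i\theta S}\sum_{j=0}^ke^{-2\pi\mathrm i\theta j}\,d\theta$, and the kernel has $L^1$ norm at most $1+\ln(k+1)$. So $p(t,c)$ is a known linear combination of values $\mathbb E\exp(2\pi\mathrm i\sum_i\theta_iS_i(t))$, with total absolute weight at most $(\ln\tau)^\rho$. Each value has the form in Lemma 10: take $y=\exp(2\pi\mathrm i\sum_i\theta_ic_i')$ at rounds before $t$ with charges $c'$, and $y=1$ at later rounds.

Applying the lemma to $\xi$ and taking real parts gives a statistic $\hat p(t,c)$ with
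$$|\hat p|\le(\ln\tau)^\rho\,\tau^{1/8}\le\tau^{1/4},\qquad|\mathbb E\hat p-p|\le1/\ln\tau.\tag{5}$$
It depends only on the points of $\xi$ that share a small resource with $c$.

**The estimate.** Give large resources the budgets $B_i'=sB_i$, and small resources the budgets $B_i'=Q^{12}$. Define
$$\hat V(\sigma)=\frac1s\sum r\cdot\hat p(t,c),$$
where the sum runs over the rounds of $\xi'$ that are paid under the budgets $B'$. The algorithm follows a maximizer of $\hat V$ for a phase of rate $T$.

**Bias.** Let $P(t,c)$ be the probability that an inserted round is paid in a full phase. Let $P'(t,c)$ be the same probability in $\xi'$ under $B'$. By the Mecke formula,
$$V(\sigma)=\int rP\,d\Lambda,\qquad\mathbb E\hat V(\sigma)=\int rP'\,\mathbb E\hat p\;d\Lambda.$$

Put $\varepsilon=Q^{-3}$. Call $(t,c)$ *critical* if $c$ charges a large $i$ with $|\mu_i(t)-B_i|\le\varepsilon B_i$. The points that are critical because of $i$ have measure at most $2\varepsilon B_i$, and exist only if $\mu_i(1)\ge B_i/2$. So all critical points have measure at most $4\varepsilon\sum_i\mu_i(1)\le4\varepsilon\rho GT=O(T/Q)$.

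Fix a noncritical $(t,c)$. Let $\chi\in\{0,1\}$ indicate that $\mu_i(t)\le B_i$ for every large $i$ charged by $c$. Both $S_i(t)$ and $S_i'(t)/s$ have mean $\mu_i(t)$ and variance at most $G\mu_i(t)/s$. For the large $i$ in question,
$$|\mu_i(t)-B_i|-G/s\ge\tfrac\varepsilon4\max(\mu_i(t),B_i).$$
By Chebyshev's inequality, in either process the indicator that all large budgets are respected equals $\chi$, except with probability $16\rho G/(s\varepsilon^2Q^{10})=O(1/Q)$. Thus $P=\chi p+O(1/Q)$ and $P'=\chi p'+O(1/Q)$, where $p'$ is the analogue of $p$ for $\xi'$ and $B'$.

Let $u$ be the expected number of rounds before $t$ that charge a small $i$. Then $\mu_i(t)\le Gu$ and $u\Pr[\mathrm{Poisson}(u)\le B_i]\le B_i+1$. By Markov's inequality,
$$p(1-p')\le\sum_{i\text{ small},\,c_i>0}\Pr[S_i(t)\le B_i]\,\frac{\mu_i(t)+G}{Q^{12}}\le\frac{\rho G(Q^{10}+2)}{Q^{12}}=O(1/Q).$$
Together with (5), this gives $|\mathbb E\hat V(\sigma)-V(\sigma)|=O(T/\ln\tau)$.

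**Deviation.** By (4) and (5), an insertion into $\xi'$ changes $\hat V(\sigma)$ by at most $(1+2\rho)\tau^{1/4}/s$. An insertion into $\xi$ affects only paid rounds of $\xi'$ that share a small resource with it, and there are at most $\rho Q^{12}$ of these. So $\hat V(\sigma)$ is $2Q^{14}\tau^{1/4}$-Lipschitz. By Lemma 4,
$$\mathbb E\max_\sigma|\hat V(\sigma)-\mathbb E\hat V(\sigma)|=O(Q^{22}\tau^{-1/4}T)=O(T/Q).$$

By Lemma 9, the chosen schedule has expected value at least $\mathrm{OPT}(\Pi)-O(T/\ln\tau)$. By (4), the exploratory rounds cost $O(\rho KsT)$ more. This proves the upper bound.

### 8.4 The matching lower bound

We first treat instances with no contexts, $2\le K\le2\sqrt{\ln T}$, and the constant actions as policies. Reset the parameters to $\beta=\frac18\ln\ln T$ and $s=\beta/(4\ln T)$, with $T$ large.

**Lemma 11.** *There are distributions $\mu_0,\mu_1$ on $(0,\infty)$, with mean $1$ and variance $O(1)$, such that*
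$$\gamma:=\mathbb E_{\mu_0}e^{-u}-\mathbb E_{\mu_1}e^{-u}\ge(\ln T)^{-1/4},$$
*while the two mixtures of $\mathrm{Poisson}(su)$ are within total variation $O(T^{-2})$.*

*Proof.* Let $\Psi(w)=w^6(1+w)^{-7}e^{-\beta/w}$. On $\operatorname{Re}w>0$, both $\Psi$ and $\Psi'''$ are $O(\beta^3/|1+w|)$. By the Paley–Wiener theorem, $\Psi(w)=\int_0^\infty e^{-wu}g(u)\,du$ for a real $g$ with $\|(1+u^3)g\|_2=O(\beta^3)$. By Cauchy–Schwarz, $Z:=2+2\int(1+u+u^2)|g|=O(\beta^3)$. Letting $w\downarrow0$ in $\Psi$ and $\Psi'$ shows that $\int g=\int ug=0$.

So $g_+/Z$ and $g_-/Z$ have equal masses and equal first moments, all at most $1/2$. Add the same atom, located in $(0,2]$, to make them probability distributions $\mu_0$ and $\mu_1$ with mean $1$. Then $\gamma=\Psi(1)/Z=\Omega(e^{-\beta}/\beta^3)$, which is large enough.

The differences $d_j$ between the probabilities of $j$ under the two mixtures have generating function $\Psi(s(1-y))/Z$. For $|y|<1$ and $w=s(1-y)$, we have $|e^{-\beta/w}|\le e^{-\beta/(2s)}=T^{-2}$. So the generating function and its derivative are $O(T^{-2})$ on the unit disc. Parseval's identity gives $\sum_j(1+j^2)d_j^2=O(T^{-4})$, and hence $\sum_j|d_j|=O(T^{-2})$. ∎

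**The instance.** All budgets are $1$. The *shared* resources are the strings $v\in\{0,1\}^\ell$, where $M=2^\ell\in[8T,16T)$. Each action also has $M'=\lceil T/2\rceil$ *private* resources. These carry independent weights $u_j$, drawn from $\mu_1$ for a uniformly random action $k^*$ and from $\mu_0$ for the others. Action $k$ does each of the following with probability $1/2$.

- It charges a shared resource $v$, with reward $v_k$. Here $v_k=1$ with probability $1/3$, and the other bits are uniform.
- It charges one of its private resources, chosen in proportion to the weights, with reward $\kappa=10^{-4}$.

Draw $T$ outcomes for each action in advance, to be used in order. Let $\hat k$ be the most played action, and let $D$ be the number of plays of the other actions.

**Switching is costly.** Put $\alpha=1/(3M)$. Action $a$ charges $v$ with probability $\alpha(2-v_a)$. Let $Z_k(t)$ count the unused strings with $v_k=1$ after $t$ rounds. Playing $k$ next has expected shared reward $\alpha Z_k(t)$.

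For $a\ne k$, at least $M/4-T\ge M/8$ unused strings have $v_k=1$ and $v_a=0$. So when $a$ is played, the conditional mean of $Z_k(t+1)$ is at most $(1-\alpha)Z_k(t)-\mathbf 1\{a\ne k\}/24$. Since $(1-\alpha)^T\ge1/2$, unrolling gives
$$Z_k(t)\le(1-\alpha)^tM/2-\tfrac1{48}\,\#\{u\le t:a_u\ne k\}+E_k(t).$$
Here $E_k(t)$ is a weighted sum of martingale differences, with $\mathbb E|E_k(t)|\le\sqrt T$.

Take $k=a_{t+1}$, multiply by $\alpha$, and sum over $t<T$. The first terms sum to the expected shared reward of any constant action. The counts sum to the number of pairs of rounds with different actions, which is at least $TD/2$. Since $\alpha\ge1/(48T)$, the algorithm loses at least $2\kappa\,\mathbb ED-K\sqrt T$ in shared reward.

**The private rewards.** Let $Y_k$ count the distinct private resources among the $T$ outcomes of action $k$. The algorithm's private reward is at most $\kappa(Y_{\hat k}+D)$.

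If the number of private draws were $\mathrm{Poisson}(\sum_ju_j)$, the distinct count would be $\mathrm{Binomial}(M',1-\mathbb Ee^{-u})$. That number of draws differs from the true one by $O(\sqrt T)$ in expectation. So $Y_k$ is within $O(\sqrt T)$ of $M'(1-\mathbb Ee^{-u})$ in $L^1$. Comparing with the constant action $k^*$, the expected regret is at least
$$\kappa\,\mathbb E\big[D+\gamma M'\,\mathbf 1\{\hat k\ne k^*\}\big]-O(K\sqrt T).\tag{6}$$

**Indistinguishability.** Let $n=\lfloor sT/4\rfloor$. The first $n$ private draws of an action can be generated by randomly ordering a sample with independent $\mathrm{Poisson}(su_j)$ counts, whenever these counts total at least $n$. By Chebyshev's inequality, they do so with probability $1-o(1)$. By Lemma 11, the laws of an action's first $n$ outcomes under $\mu_0$ and $\mu_1$ are therefore within total variation $o(1)$.

Let $T_1=\lfloor3Kn/4\rfloor$. At least a quarter of the actions are played at most $n$ times in the first $T_1$ rounds. If all weights came from $\mu_0$, action $k^*$ would be one of them with probability at least $1/4$. This event depends on the outcomes of $k^*$ only through the first $n$, so its true probability is at least $1/4-o(1)$.

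On this event, either $\hat k\ne k^*$ or $D\ge T_1-n\ge Kn/4-1$. Since $\gamma\ge Ks$, the bound (6) is $\Omega(KsT)=\Omega(KT\ln\ln T/\ln T)$.

**Larger policy sets.** Take $h=\lfloor\ln N/\ln K\rfloor$ equally likely contexts, and let $\Pi$ consist of all $K^h\le N$ policies. Give each context an independent copy of the instance, on its own resources, built for horizon $T'=\lfloor T/h\rfloor=\Theta(\tau\ln K)$. Each copy receives $T'$ rounds, up to an expected error of $O(\sqrt{T'})$. The algorithm's behavior on one copy is an algorithm for that copy alone, because the others can be simulated. Summing the lower bound over the copies gives $\Omega(KT\ln\ln\tau/\ln\tau)$. ∎

## 9 Conclusions and open questions

Large budgets are not needed to compete with a policy set. Although no individual small resource can be learned, the combined effect of all of them on a plan can be estimated from a vanishing fraction of the run.

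The main open question is computational: can these rates be reached with an optimization oracle for $\Pi$?

Three questions concern the regret bounds. First, Theorems 1 and 2 locate the transition to linear regret only up to a constant factor in $\Delta$. Second, when $\rho>1$, an unpaid round in the oblivious model still charges its other resources. The local model lets such a round be canceled, but needs bounded degrees. We do not know the rate when rounds are canceled and degrees are arbitrary. Third, it would be useful to have one bound that interpolates between Theorem 3 and the $\sqrt T$ rates as the smallest budget grows.
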